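\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
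\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vl}{\boldsymbol{\ell}}
\newcommand{\vlam}{\boldsymbol{\lambda}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vtau}{\boldsymbol{\tau}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}

\title{Asynchronous Proportional Response in Smooth Fisher Markets:\\ The Exact Boundary beyond Substitute CES Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportional response (PR) converges in Fisher markets with gross substitutes and normal goods when all buyers update at once. We determine when it converges if they update in an arbitrary order. Take any family of smooth utilities with interior demand that contains the substitute CES utilities. We prove that three statements are equivalent: PR converges in every market over the family under every fair schedule; some uncoupled bidding rule, with any amount of memory, does so from every initial state; every utility in the family is homothetic and has a log cost function that is concave in log prices. Under gross substitutes, the last condition is just homotheticity.

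When the condition holds, PR converges linearly in the number of epochs. One buyer who violates it, with an arbitrarily small budget and surrounded by CES buyers, is enough to destroy even approximate convergence. For every rule that can reach equilibrium in such markets, some fair schedule moves almost all the money back and forth between two goods forever. If this buyer has strict gross substitutes, there is also a market in which a fixed periodic schedule defeats PR from almost every starting point.
\end{abstract}

\section{Introduction}

A competitive equilibrium predicts what a market will do only if the participants can find it. This concern goes back to \citet{Walras1874}, and the existence theorem of \citet{AD54} does not address it. Traders know their own preferences and the current prices, but little else. They also share no clock: some revise their decisions often, others rarely, and nobody chooses the order. A decentralized account of equilibrium should therefore say how much it depends on timing.

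Proportional response (PR) is one of the simplest such accounts \citep{WZ07,Zhang11}. In a Fisher market, each buyer splits her budget into bids, each good is shared in proportion to the bids on it, and each buyer then rebids according to how much each good contributed to her utility. For linear and substitute constant elasticity of substitution (CES) utilities, PR is a descent method for a convex program in the bids, due to \citet{Shmyrev09} in the linear case \citep{BDX11,CCT18}. \citet{CCT25} took PR beyond homogeneous utilities. In their rule, a buyer with utility $u$ and bundle $\vx$ bids on good $j$ in proportion to $x_j\nabla_j u(\vx)$. They proved convergence for gross substitutes (GS) utilities with normal goods, and they named as the eventual goal a description of the boundary of the markets in which PR works.

Their proof has all buyers update in every round. For linear utilities this is unnecessary: \citet{KLN23} showed that PR converges in generic linear markets when an adversary picks who updates, subject to a liveness condition. Does the same hold for gross substitutes? More generally, for which utilities is the convergence of PR independent of the schedule, and can another bidding rule do better?

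\paragraph{Our contributions.}
We answer these questions for \emph{regular} utilities, which are smooth and have interior demand (Assumption~\ref{as:regular}). Let $\vs(\vl)$ be a buyer's vector of budget shares at log prices $\vl$. We call her utility a \emph{Shmyrev utility} if
\[
\vs=\nabla\phi\quad\text{for some concave function }\phi .
\]
Equivalently, her demand is homothetic and the logarithm of her cost function is concave in log prices. Our main result, Theorem~\ref{thm:main}, concerns any family of regular utilities that contains the substitute CES utilities. It states that PR converges in all markets over the family, under all fair schedules, if and only if every member is a Shmyrev utility. We add four remarks.
\begin{enumerate}
\item \emph{No other bidding rule covers a larger family.} The necessity of the condition holds for every deterministic rule in which a buyer uses only her own utility, her own budget and the prices she has seen, provided that the rule must work from every initial state. The rule may be discontinuous and may use unlimited memory. If any such rule works for the family, PR does.
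\item \emph{A regular GS utility is a Shmyrev utility exactly when it is homothetic.} So the step beyond homogeneity taken by \citet{CCT25} cannot be made independent of the schedule for any regular non-homothetic utility. The utility $x_1^{1/2}+x_2^{1/3}$ already fails. The Shmyrev class does include some utilities that violate GS, since it contains all nested CES utilities with finite elasticities of at least one. It excludes complementary CES utilities.
\item \emph{Inside the class, convergence is linear} in the number of epochs, however long the epochs are (Theorem~\ref{thm:converge}). The rate depends on the market and on the initial bids.
\item \emph{Outside the class, prices can swing almost as far as the budgets allow.} For any $\eta\in(0,1/2)$, we place one offending buyer, holding less than an $\eta$ fraction of the money, among CES buyers. For every rule that can reach equilibrium in such markets, a fair schedule makes two goods take turns receiving more than a $1-\eta$ fraction of the money (Theorem~\ref{thm:cycle}). For PR with strict GS, a fixed periodic schedule in a second market prevents convergence from almost every start (Theorem~\ref{thm:periodic}).
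\end{enumerate}
Every update in our counterexamples uses current prices, and every market in them has a unique equilibrium. The counterexamples do need many buyers with high elasticity, and schedules in which a group updates many times in a row.

\vspace{0.1in}
For sufficiency, we show that the rule of \citet{CCT25} is an entropic proximal step for a convex function of the bids, so this function falls whichever buyers move. For necessity, we first remove the rule from the problem. A group that is left to update alone cannot tell frozen bids from bids that will never change, so it must approach its own equilibrium. A nearly linear buyer who does this sets the prices at her point of indifference. With many such buyers, the scheduler can take the prices along a path and back while leaving all bids almost unchanged. Small buyers who update along the way shift bids from one nearly linear buyer to another. The central step, Lemma~\ref{lem:rigid}, shows that these shifts can be aimed in every direction as soon as one small buyer is not Shmyrev. The scheduler can then undo the small changes left by each trip and repeat it forever.

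\paragraph{Further Related Work.}
\citet{CCT18} showed that a damped, synchronous form of PR converges when substitute and complementary CES buyers are mixed. Theorem~\ref{thm:main} shows that no bidding rule achieves this under all fair schedules. Synchronous PR has also been extended to exchange markets \citep{BDR21,CCT25}, and to public goods and total complements \citep{TZ25}. \citet{NGK23} analyzed PR with randomly chosen buyers. The closest result to our positive theorem is that of \citet{KLN23}, which also rests on a potential function. Linear utilities are not regular, so their theorem and ours cover different markets. Our treatment of epochs of unbounded length is in the spirit of free-steering relaxation methods \citep{OR70}.

When sellers adjust prices and buyers respond immediately, asynchronous t\^atonnement converges for classes of GS and CES markets \citep{CF08,CC18}. Our lower bound is specific to bidding, where an idle buyer's money stays where she last put it. The notion of an uncoupled rule is due to \citet{HM03}. \citet{JSW11} proved non-convergence under adversarial schedules in systems with several stable states. The role of closed paths in our proof recalls the characterization of potential games \citep{MS96}, and the classical fact that the Divisia index $\int\vs^\top d\vl$ is path independent only under homotheticity \citep{Hulten73}.

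\paragraph{Roadmap}
Section~\ref{sec:setting} describes the markets. Section~\ref{sec:async} defines the dynamics, states the results and proves convergence. Section~\ref{sec:cycles} proves the two non-convergence theorems.

\paragraph{Notations}
Vectors are written in bold. Logarithms, exponentials, positive parts $(\cdot)^+$ and inequalities act on each coordinate. The norm is Euclidean, $\one$ is the all-ones vector, $\one_j$ is the $j$-th unit vector, and $\KL(\vv\|\vw)=\sum_j v_j\log(v_j/w_j)$.

\section{Setting of Fisher markets}\label{sec:setting}

There are $n$ buyers and $m$ goods, with one unit of each good. The budgets $e_i>0$ sum to $1$. Buyer $i$ wants a nonempty set $S_i$ of goods, and her utility $u_i$ is a function of those goods. Every good is wanted by someone. In expressions that concern one buyer, prices are restricted to her goods.

\begin{assumption}[Regular Utilities]\label{as:regular}
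Every utility $u:\RR^k_{\ge0}\to\RR$ has the following properties.
\begin{itemize}
\item It is continuous and concave. On $\RR^k_{>0}$ it is $C^2$ and $\nabla u>0$.
\item For all prices $\vp>0$ and budgets $e>0$, the utility-maximizing bundle $\vx^{\mathcal D}(\vp,e)$ is unique, strictly positive, and $C^1$ in $(\vp,e)$.
\end{itemize}
\end{assumption}

A \emph{substitute CES} utility has the form $\sum_j a_jx_j^\rho$ with $\va>0$ and $0<\rho<1$. Its elasticity is $\sigma=1/(1-\rho)$. We allow $k=1$, and then speak of a \emph{single-good buyer}. A market is \emph{over} a family $\calU$ if each buyer's utility is a member of $\calU$ up to the names and units of the goods. That is, it equals $u(c_1x_{j_1},\dots,c_kx_{j_k})$ for some $u\in\calU$, distinct goods $j_1,\dots,j_k$ and constants $c_1,\dots,c_k>0$.

\paragraph{Budget Shares}
Let $s_j(\vl)=\exp(\ell_j)\,x^{\mathcal D}_j(\exp\vl,1)$, and let $J(\vl)$ be the Jacobian of $\vs$. A buyer with budget $e$ spends $e\,\vs(\log(\vp/e))$ at prices $\vp$. A change of units translates the argument of $\vs$. Hence, for any $e$ and $\vl^0$, there are units in which she spends $e\,\vs(\vl^0+\log\vp)$.

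The shares sum to $1$, so $\one^\top J=0$. The utility is \emph{GS} if the off-diagonal entries of $J$ are always nonnegative, and \emph{strictly GS} if they are always positive. It is \emph{homothetic} if demand is proportional to the budget, which means that $J\one=0$ everywhere.

\begin{definition}[Shmyrev Utility]
A regular utility is a Shmyrev utility if $J(\vl)$ is symmetric and negative semidefinite for all $\vl$. Equivalently, $\vs=\nabla\phi$ for a concave function $\phi$.
\end{definition}

\begin{lemma}\label{lem:class}
Let $c(\vp)$ be the least cost of reaching the utility $u(\one)$. Then $u$ is Shmyrev if and only if it is homothetic and $\log c(\exp\vl)$ is concave. A GS utility is Shmyrev if and only if it is homothetic.
\end{lemma}
\begin{proof}
If $J$ is symmetric, then $\one^\top J=0$ gives $J\one=0$. Conversely, if $u$ is homothetic, Shephard's lemma gives $\vs(\vl)=\nabla_{\vl}\log c(\exp\vl)$, so $J$ is symmetric. This proves the first claim. For the second, a symmetric $J$ with zero row sums satisfies $\vv^\top J\vv=-\sum_{j<l}J_{jl}(v_j-v_l)^2$.
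\end{proof}

\begin{example}
A CES utility has $J=(1-\sigma)(\diag(\vs)-\vs\vs^\top)$. On two or more goods it is therefore Shmyrev exactly when $\sigma\ge1$. A CES nest combines the log costs $\phi_h$ of its parts into $\frac1{1-\sigma}\log\sum_h a_h\exp((1-\sigma)\phi_h)$, or into a weighted average if $\sigma=1$. For $\sigma\ge1$ this preserves concavity.

Now let $u=\sum_jx_j^{\rho_j}$ with $0<\rho_j<1$, and put $\sigma_j=1/(1-\rho_j)$. The first-order conditions give $J_{jl}=s_js_l\,\sigma_j(\sigma_l-1)/\sum_hs_h\sigma_h$ for $j\ne l$. This utility is strictly GS with normal goods, and it is Shmyrev only if all the $\rho_j$ are equal.
\end{example}

\paragraph{Corresponding Price}
Following \citet{CCT25}, the corresponding price of a bundle $\vx_i>0$ is
\[
\vq_i(\vx_i)=\frac{e_i\nabla u_i(\vx_i)}{\vx_i^\top\nabla u_i(\vx_i)} .
\]
By the first-order conditions, $\vq_i(\cdot)$ and $\vx_i^{\mathcal D}(\cdot,e_i)$ are mutually inverse $C^1$ maps.

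\paragraph{Fisher market equilibrium}
A \emph{bid profile} $\vb$ gives each buyer positive bids $b_{ij}$, $j\in S_i$, that sum to $e_i$. It determines prices $p_j=\sum_ib_{ij}$, which sum to $1$, and bundles $x_{ij}=b_{ij}/p_j$. It is an \emph{equilibrium} if $\vx_i=\vx_i^{\mathcal D}(\vp,e_i)$ for every $i$.

\section{Asynchronous Proportional Response Dynamics}\label{sec:async}

A \emph{schedule} is a sequence $\calA^0,\calA^1,\dots$ of sets of active buyers. It is \emph{fair} if every buyer is active infinitely often, and \emph{sequential} if one buyer is active in each round. A fair schedule splits into consecutive \emph{epochs}, each of which ends as soon as every buyer has been active in it. Starting from any bid profile, asynchronous PR sets
\begin{equation}\label{eq:pr}
b_{ij}^{t+1}=\begin{cases}x_{ij}^t\,q_{ij}(\vx_i^t)=b_{ij}^t\,q_{ij}(\vx_i^t)/p_j^t&\text{if }i\in\calA^t,\\ b_{ij}^t&\text{otherwise.}\end{cases}
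\end{equation}
We compare it with every rule of the following kind.

\begin{definition}[Bidding Rule]
A bidding rule gives each buyer an arbitrary set of states. Each state determines a vector of her bids, and every vector of positive bids summing to her budget arises from some state. In each round her new state is a function of her old state, the current prices, and whether she is active. Her bids can change only when she is active. The rule is \emph{uncoupled}: these sets and functions depend only on her own goods, utility and budget.
\end{definition}

A rule \emph{converges} in a market, under a given schedule, if from every initial state the bids converge to an equilibrium. PR is a bidding rule whose state is just the bid vector.

\subsection{Convergence Results}

\begin{theorem}\label{thm:main}
Let $\calU$ be a family of regular utilities that contains all substitute CES utilities. The following are equivalent.
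\begin{enumerate}[(a)]
\item PR converges in every market over $\calU$ under every fair schedule.
\item Some bidding rule converges in every market over $\calU$ under every fair schedule.
\item Every member of $\calU$ is a Shmyrev utility.
\end{enumerate}
\end{theorem}

Clearly (a) implies (b). The next two theorems show that (c) implies (a) and that (b) implies (c).

\begin{theorem}\label{thm:converge}
A market of Shmyrev buyers has a unique equilibrium $\vb^*$. For each initial profile there are $C>0$ and $\gamma<1$ such that, under every fair schedule, PR satisfies $\|\vb^t-\vb^*\|\le C\gamma^T$ once $T$ epochs have been completed.
\end{theorem}

Call a market a \emph{$u$-market} if every good has a single-good buyer, and all buyers have substitute CES utilities except for at most one, whose utility is $u$ up to units. A rule is \emph{sound for $u$} if, in every $u$-market and from every state, at least one fair schedule makes the bids converge to an equilibrium. A rule as in (b) is sound for every $u\in\calU$.

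\begin{theorem}\label{thm:cycle}
Let $u$ be a regular utility on $k$ goods that is not Shmyrev, and let $0<\eta<1/2$. There is a $u$-market on goods $0,1,\dots,k+1$, with a unique equilibrium, in which the buyer with utility $u$ has budget less than $\eta$, and there is a nonempty open set $\calG$ of bid profiles, such that the following holds. For every rule that is sound for $u$ and every initial state with bids in $\calG$, some fair schedule makes each of
\[
p^t_0>1-\eta\qquad\text{and}\qquad p^t_{k+1}>1-\eta
\]
hold for infinitely many $t$.
\end{theorem}

We say that a utility is \emph{GS-normal} if it meets the assumptions of \citet{CCT25}: it is strictly concave, strictly increasing and GS, and its demand is nondecreasing in the budget. Substitute CES utilities are GS-normal.

\begin{corollary}\label{cor:pr}
If $u$ is regular, GS-normal and not homothetic, then the conclusion of Theorem~\ref{thm:cycle} holds for PR. Moreover, the schedule can be taken to be sequential, with epochs of bounded length.
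\end{corollary}

The schedule in Theorem~\ref{thm:cycle} depends on the initial bids. In the last theorem it does not.

\begin{theorem}\label{thm:periodic}
Let $u$ be a regular, strictly GS, non-homothetic utility on $k$ goods. There are a $u$-market on $k+1$ goods with a unique equilibrium, and a fair, sequential, periodic schedule, such that for Lebesgue-almost every initial profile the prices of PR do not converge to the equilibrium prices.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:converge}}

Write $\vs_i=\nabla\phi_i$. Since the utilities are homothetic, an active buyer's new bid vector is $\vb_i'=e_i\vs_i(\log\vq_i)$, where $\vq_i=\vq_i(\vx_i)$. We first keep the dynamics away from the boundary.

\begin{lemma}\label{lem:interior}
All bids remain above a positive constant that depends only on the market and on $\vb^0$.
\end{lemma}
\begin{proof}
Fix a buyer and drop her index. Choose $\bar\vs$ in the relative interior of the convex hull of the range of $\vs$, so that $\bar\vs>0$. The function $h(\vl)=\bar\vs^\top\vl-\phi(\vl)$ is convex. Let $W$ be the span of its gradients $\bar\vs-\vs(\vl)$. Both $h$ and $\vs$ are invariant under translations orthogonal to $W$. For each nonzero $\vv\in W$, the choice of $\bar\vs$ gives an $\vl$ with $\nabla h(\vl)^\top\vv>0$, and so $h(t\vv)\to\infty$ as $t\to\infty$. Hence the sublevel sets of $h$ in $W$ are compact, and $\vs$ is bounded away from zero on every sublevel set of $h$.

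Consider an update, and let $\vlam=\log\vq$. Since $x_j\le1$, we have $q_j\ge b_j'=e\,s_j(\vlam)$. By concavity,
\[
\phi(\vlam)\ge\phi(\mathbf 0)+\vs(\vlam)^\top\vlam\ge\phi(\mathbf 0)+\log(e/m).
\]
Since $p_j\le1$, it follows from \eqref{eq:pr} that
\[
\bar\vs^\top\log\vb'-\bar\vs^\top\log\vb=\bar\vs^\top(\vlam-\log\vp)\ge h(\vlam)+\phi(\mathbf 0)+\log(e/m).
\]
So either $\bar\vs^\top\log\vb$ does not decrease, or $\vlam$ lies in a fixed sublevel set of $h$ and $\vb'$ is bounded away from zero. Thus $\bar\vs^\top\log\vb^t$ is bounded below. As no bid exceeds $1$, the lemma follows.
\end{proof}

Consequently all bundles, prices and corresponding prices stay in fixed compact sets of positive vectors. Below, $C$ denotes constants that depend only on the market and on $\vb^0$. Define
\begin{align*}
\Psi_i(\vb_i)&=\sup_{\vl}\{e_i\phi_i(\vl)-\vb_i^\top\vl\},\qquad\qquad \Phi(\vb)=\sum_jp_j\log p_j+\sum_i\Psi_i(\vb_i),\\
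\Gamma_i(\vb_i,\vr)&=\Psi_i(\vb_i)+\vb_i^\top\log\vr-e_i\phi_i(\log\vr)\ \ge\ 0 .
\end{align*}
The function $\Phi$ generalizes Shmyrev's objective. For every $\vr>0$ with $\sum_jr_j=1$,
\begin{equation}\label{eq:identity}
\Phi(\vb)=\KL(\vp\|\vr)+\sum_i\Gamma_i(\vb_i,\vr)+\sum_ie_i\phi_i(\log\vr).
\end{equation}
If $\vb_i=e_i\vs_i(\log\vq)$, then the supremum in $\Psi_i$ is attained at $\log\vq$. In particular, $\Phi(\vb^t)$ is finite after the first epoch. For $\vq$ and $\vr$ in our compact sets, Taylor's theorem gives
\begin{equation}\label{eq:gamma}
\Gamma_i\big(e_i\vs_i(\log\vq),\vr\big)\le C\|\vq-\vr\|^2,\qquad \|\vb_i-e_i\vs_i(\log\vr)\|^2\le C\,\Gamma_i(\vb_i,\vr).
\end{equation}
For the second bound, test the supremum at $\log\vr+\kappa(e_i\vs_i(\log\vr)-\vb_i)$ for a small constant $\kappa>0$.

\begin{lemma}\label{lem:descent}
If $\Phi(\vb)$ is finite and any set of buyers updates $\vb$ to $\vb'$, then $\Phi(\vb')\le\Phi(\vb)-\KL(\vb\|\vb')$.
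\end{lemma}
\begin{proof}
For an active buyer, $\log\vq_i$ attains the supremum in $\Psi_i(\vb_i')$. Hence $\Psi_i(\vb_i')-\Psi_i(\vb_i)\le-(\vb_i'-\vb_i)^\top\log\vq_i$. By \eqref{eq:pr}, $\log\vq_i-\log\vp=\log\vb_i'-\log\vb_i$. Using \eqref{eq:identity} with $\vr=\vp$, we obtain
\[
\Phi(\vb')-\Phi(\vb)\le\KL(\vp'\|\vp)-\KL(\vb'\|\vb)-\KL(\vb\|\vb').
\]
The log-sum inequality gives $\KL(\vp'\|\vp)\le\KL(\vb'\|\vb)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converge}]
Consider an epoch other than the first, consisting of rounds $t_0,\dots,t_1-1$, and let $\Delta=\Phi(\vb^{t_0})-\Phi(\vb^{t_1})$. By Lemma~\ref{lem:descent} and Pinsker's inequality, each round of the epoch changes the bids and prices by at most $C\sqrt\Delta$. By \eqref{eq:pr} and Lemma~\ref{lem:interior}, a buyer active in round $t$ has $\|\vq_i(\vx_i^t)-\vp^t\|\le C\sqrt\Delta$.

Since the epoch may be very long, we must also bound the total drift $d(t)=\max_{t_0\le t'\le t}\|\vp^{t'}-\vp^{t_0}\|$. Let $I(\tau)$ be the set of buyers active at least once in rounds $t_0,\dots,\tau-1$. Applying \eqref{eq:gamma} to each one's latest update gives
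\begin{equation}\label{eq:moved}
\sum_{i\in I(\tau)}\Gamma_i(\vb_i^\tau,\vp^\tau)\le C\big(\Delta+d(\tau)^2\big).
\end{equation}
Suppose that only buyers in $I(\tau)$ are active in rounds $\tau,\dots,t-1$. By \eqref{eq:identity} with $\vr=\vp^\tau$,
\[
0\ge\Phi(\vb^t)-\Phi(\vb^\tau)\ge\KL(\vp^t\|\vp^\tau)-\sum_{i\in I(\tau)}\Gamma_i(\vb_i^\tau,\vp^\tau).
\]
This holds at all intermediate times as well, so $d(t)\le C(\sqrt\Delta+d(\tau))$, regardless of $t-\tau$. There are at most $n$ rounds in which $I$ grows, and each adds at most $C\sqrt\Delta$ to $d$. Induction over these rounds yields $d(t_1)\le C\sqrt\Delta$.

Now use \eqref{eq:identity} with $\vr=\vp^{t_1}$. Its last term is a lower bound on $\Phi$. Since $I(t_1)$ contains every buyer, \eqref{eq:moved} gives
\[
\Phi(\vb^{t_1})-\inf\Phi\ \le\ \sum_i\Gamma_i(\vb_i^{t_1},\vp^{t_1})\ \le\ C\Delta .
\]
So each epoch multiplies $\Phi-\inf\Phi$ by at most $C/(C+1)$. In particular $\Delta\to0$, and by \eqref{eq:gamma} any limit point $\vb^*$ of the profiles at the ends of the epochs is an equilibrium. Finally, for any equilibrium $\vb^*$, \eqref{eq:identity} and \eqref{eq:gamma} with $\vr=\vp^*$ give $\|\vb-\vb^*\|^2\le C(\Phi(\vb)-\Phi(\vb^*))$ for all $\vb$. This proves both uniqueness and the rate.
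\end{proof}

\subsection{Random Schedules}

The next lemma is used for Corollary~\ref{cor:pr}. It also shows that PR prices do converge in the market of that corollary if the schedule is synchronous or random. It is a direct adaptation of the proof of \citet{CCT25}. We use their Lemma~13, which states that a GS-normal buyer with demands $\vx^*$ at $\vp^*>0$ and $\vx$ at $\vq>0$, for the same budget, satisfies
\begin{equation}\label{eq:cct}
\sum_jp_j^*x_j^*\log(p_j^*/q_j)\le\sum_jp_j^*(x_j-x_j^*).
\end{equation}

\begin{lemma}\label{lem:random}
Suppose that all buyers are GS-normal, and that the sets $\calA^t$ are independent and identically distributed with $\alpha_i=\Pr[i\in\calA^t]>0$ for all $i$. If $\vb^*$ is an equilibrium, then PR satisfies $\vp^t\to\vp^*$ almost surely.
\end{lemma}
\begin{proof}
In one round, the expected change of the nonnegative quantity $\sum_i\KL(\vb_i^*\|\vb_i^t)/\alpha_i$ is $\sum_{ij}b_{ij}^*\log(p_j^t/q_{ij})$. Summing \eqref{eq:cct} over the buyers bounds this by $-\KL(\vp^*\|\vp^t)$. Hence $\sum_t\KL(\vp^*\|\vp^t)$ has finite expectation.
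\end{proof}

\begin{observation}\label{obs:bids}
Run PR in a $u$-market under a fair schedule. If the prices converge to those of an equilibrium $\vb^*$, then the bids converge to $\vb^*$.
\end{observation}
\begin{proof}
An update of a CES buyer replaces $y=\log(b_{ij}/b_{il})$ by $\rho y-\rho\log(p_j/p_l)$ plus a constant. Since $\rho<1$, her bids converge to $\vb_i^*$. The remaining buyer's bids are the prices minus all other bids.
\end{proof}

\section{Non-convergence outside the Shmyrev Class}\label{sec:cycles}

Throughout this section $H=\{\vv\in\RR^m:\one^\top\vv=0\}$, and bid vectors are padded with zeros to length $m$. A utility on one good is Shmyrev, so $k\ge2$.

\subsection{Settling a Group of Buyers}

We work with $u$-markets that satisfy two conditions for some $\nu>0$. First, every good has a single-good buyer with budget at least $\nu$. Second, the spending of the buyer with utility $u$, as a function of log prices, has a Jacobian of norm at most $\nu/4$ on the box $Q=[\log(\nu/2),\log2]^m$.

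Let $G$ be a group that contains none of these single-good buyers, and freeze the bids outside $G$. Define
\[
Z(\vl)=\exp\vl-\sum_{i\notin G}\vb_i-\sum_{i\in G}\big(\text{optimal spending of $i$ at prices $\exp\vl$}\big).
\]

\begin{lemma}\label{lem:settle}
The map $Z$ has a unique zero $\vl^G$, and $\vl^G$ is a $C^1$ function of $\vb$. Moreover, $\|\vl-\vl^G\|\le(4/\nu)\|Z(\vl)\|$ for all $\vl\in Q$.
\end{lemma}
\begin{proof}
The zeros are the fixed points of $\vl\mapsto\log(\exp\vl-Z(\vl))$. This map takes its values in $[\log\nu,0]^m$, so a zero exists by Brouwer's theorem and all zeros lie in the interior of $Q$. The CES buyers have negative semidefinite Jacobians, so $\vv^\top DZ\,\vv\ge(\nu/4)\|\vv\|^2$ on $Q$. This gives uniqueness and the inequality. The implicit function theorem gives differentiability.
\end{proof}

To \emph{settle} $G$ is to replace the bids of its members by their optimal spending at $\exp\vl^G$. We denote the resulting profile by $\Pi_G(\vb)$. Taking $G$ as large as possible shows that the market has a unique equilibrium. The next lemma is the only place where the bidding rule enters.

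\begin{lemma}\label{lem:track}
Fix a rule that is sound for $u$, a state with bids $\vb$, and groups $G_1,\dots,G_T$. Let $U_t$ be an open neighborhood of $\Pi_{G_t}\circ\dots\circ\Pi_{G_1}(\vb)$. There is a finite schedule that activates all members of all the groups and under which the bids visit $U_1,\dots,U_T$ in order, ending in $U_T$.
\end{lemma}
\begin{proof}
By continuity we may shrink the neighborhoods, from last to first, so that $\Pi_{G_{t+1}}(U_t)\subseteq U_{t+1}$. Put $U_0=\{\vb\}$, and suppose that the current bids $\vb'$ lie in $U_t$. Form an auxiliary $u$-market from the members of $G_{t+1}$ and one single-good buyer per good, whose budget is the total frozen bid on that good. Its unique equilibrium gives the members their bids in $\Pi_{G_{t+1}}(\vb')$. By soundness, some fair schedule leads there from the members' current states.

Use this schedule in the real market, with the real single-good buyers standing in for the auxiliary ones. A single-good buyer has only one possible bid, so the members see the same prices in both markets and behave identically. Thus the real bids converge to $\Pi_{G_{t+1}}(\vb')\in U_{t+1}$. Stop when they are in $U_{t+1}$ and every member has been active.
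\end{proof}

\subsection{Proof of Theorem~\ref{thm:cycle}}

The goods are $0,1,\dots,k+1$. We use two kinds of buyers besides the single-good ones.

A \emph{station} is a positive price vector $\va$ with sum $1$. A \emph{dealer} at $\va$ is a buyer with utility $\sum_j(a_jx_j)^\rho$. Her budget shares are proportional to $(p_j/a_j)^{1-\sigma}$. When $\rho$ is close to $1$, settling a group that contains her will bring the prices close to $\va$, provided she has enough money on each good.

A \emph{courier} is a buyer with a small budget, and we write $\vbeta(\vp)$ for her budget shares. A \emph{pair courier} on goods $\{j,l\}$ has utility $\sqrt{x_j}+\sqrt{x_l}$, so $\beta_j(\vp)=p_l/(p_j+p_l)$. The \emph{$u$-courier} wants goods $1,\dots,k$ and has shares $\vs(\vl^0+\log\vp)$, where $\vl^0$ will be chosen.

Suppose that a courier last updated at station $\va'$ and now updates while a dealer holds the prices at $\va$. Per unit of the courier's budget, the dealer's bids must change by $\vbeta(\va')-\vbeta(\va)$. Let $\calP$ be a finite set of stations with a distinguished member $\vo$. A \emph{route} consists of a courier type and a sequence $\vo=\va^0,\va^1,\dots,\va^L=\vo$ in $\calP$. Its \emph{transfer} $\vtau$ is given by
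\[
\vtau_{\va}=\sum_{t\ge1:\ \va^t=\va}\big(\vbeta(\va^{t-1})-\vbeta(\va^t)\big),
\]
and it lies in the space $V=\{\vy\in H^{\calP}:\sum_{\va}\vy_{\va}=\mathbf 0\}$. The following lemma is proved in Section~\ref{sec:stations}.

\begin{lemma}\label{lem:stations}
There are a vector $\vl^0$, a finite set $\calP$ of stations, members $\vo,\vz\in\calP$ and a spanning tree $\calT$ on the goods such that:
\begin{enumerate}[(i)]
\item every vector in $V$ is a nonnegative combination of transfers;
\item $\sum_{\va\in\calP}(o_j-a_j)^+<o_j$ for every good $j$;
\item for each edge $\{j,l\}$ of $\calT$, the ratio $o_j/o_l$ lies strictly between the smallest and largest values of $a_j/a_l$ on $\calP$;
\item $o_0>1-\eta$ and $z_{k+1}>1-\eta$.
\end{enumerate}
\end{lemma}

Property (i) will be used through the following fact.

\begin{observation}\label{obs:ball}
Suppose that the nonnegative combinations of a finite set $X$ fill a Euclidean space. Then there are radii $0<r'<r$ such that every $\vy$ with $\|\vy\|\le r$ satisfies $\|\vy+\vtau\|\le r'$ for some $\vtau\in X\cup\{\mathbf 0\}$.
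\end{observation}
\begin{proof}
By compactness there is $\kappa>0$ such that each $\vy$ has some $\vtau\in X$ with $\vy^\top\vtau\le-2\kappa\|\vy\|$. Then $\|\vy+\vtau\|\le\|\vy\|-\kappa$ whenever $\|\vy\|$ is large. Take $r$ large and $r'=r-\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
By (ii), fix $\nu>0$ with $\sum_{\va}(o_j-a_j)^++(2|\calP|+2)\nu\le o_j$ for all $j$. We then choose
\[
\epsilon,\quad 1/N,\quad \epsilon',\quad \epsilon'',\quad 1/\sigma
\]
in this order, each sufficiently small in terms of the earlier ones.

\paragraph{The market}
Each buyer is given \emph{home bids}, whose sum is her budget.
\begin{itemize}
\item There is a \emph{main dealer} at each $\va\in\calP$, with home bids $\nu\one$.
\item For each $\va\in\calP\setminus\{\vo\}$ and each $0<h<N$, there is a \emph{relay dealer} at $\vo+\frac hN(\va-\vo)$, with home bids $\frac1N((\vo-\va)^++\nu\one)$. All dealers have elasticity $\sigma$.
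\item There is one \emph{main courier} of each type, with budget $\epsilon<\eta$. In addition, each relay dealer has her own pair courier for each edge of $\calT$, with budget $\epsilon'$. A courier's home bids are her optimal spending at $\vo$.
\item A single-good buyer for each good $j$ brings the total of the home bids on $j$ to $o_j$.
\end{itemize}
The couriers hold less than $\nu$ in total, so each single-good buyer has budget at least $\nu$. The budgets sum to $1$, and Lemma~\ref{lem:settle} applies because $\epsilon$ is small.

\paragraph{Ideal moves}
A \emph{move} settles one dealer together with some set of couriers. Its \emph{ideal} version, for a dealer at $\va$, gives these couriers their optimal spending at $\va$, and changes the dealer's bids by whatever makes the prices equal $\va$. We first analyze ideal moves.

A \emph{sweep} treats the stations $\va\in\calP\setminus\{\vo\}$ one after another. For each, it moves the relay dealers from $\vo$ toward $\va$ in order, then the main dealer at $\va$, then the same relay dealers in reverse order, and finally the main dealer at $\vo$. Suppose that the prices start at $\vo$ and no courier takes part. Each relay dealer's bids change by $(\va-\vo)/N$ on the way out and by $-(\va-\vo)/N$ on the way back. So a sweep restores the relay dealers exactly and changes the main dealers' bids by $\calO(1/N)$.

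By (i), finitely many routes suffice to generate $V$. Let $r'<r$ be the radii that Observation~\ref{obs:ball} gives for their transfers.

Next consider a relay dealer at $\vw$ and an edge $\{j,l\}$ of $\calT$. By (iii), $w_j/w_l$ also lies strictly between the extreme ratios on $\calP$. Send her courier for this edge along $\vo,\va,\vw,\vo$, where $\va\in\calP$ has one of the two extreme ratios. This changes her bids by a nonzero multiple of $\one_j-\one_l$, and both signs are available. Since $\calT$ is a spanning tree, nonnegative combinations of these changes fill $H$. Let $r_{\vw}'<r_{\vw}$ be the corresponding radii, per unit of budget.

Let $L\ge3$ bound the lengths of the chosen routes; it does not depend on $\epsilon$ or $N$. A \emph{tour} consists of $L$ sweeps. During a tour, at most one main courier and at most one courier of each relay dealer follow their routes: a courier joins a move at the $t$-th station of her route during the $t$-th sweep. All couriers join the last move of the tour, which is at $\vo$.

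\paragraph{A set that the scheduler never has to leave}
Given a profile, let $\vy$ be the orthogonal projection onto $V$ of the main dealers' deviations from their home bids. Let $\vy_{\vw}$ be the deviation of the relay dealer at $\vw$. Define $\calG$ by the conditions that
\[
\|\vy\|<\epsilon r,\qquad \|\vy_{\vw}\|<\epsilon' r_{\vw}\ \text{ for every relay dealer},
\]
and that the prices and the couriers' bids are at distance less than $\epsilon''$ from their home values. This set is open and contains the home profile. By (iv), $p_0>1-\eta$ on $\calG$. Prices are sums of bids, so on $\calG$ the main dealers' deviations sum to $\calO_N(\epsilon')$, where $\calO_N$ allows constants that depend on $N$. Hence each of these deviations is $\calO(\epsilon)$, and the closure $\overline\calG$ is a compact set of positive profiles.

Starting from any profile in $\overline\calG$, choose the routes by Observation~\ref{obs:ball} and perform an ideal tour. At its end, the prices and the couriers' bids are exactly at their home values, and
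\[
\|\vy\|\le\epsilon r'+\calO(1/N)+\calO_N(\epsilon'),\qquad \|\vy_{\vw}\|\le\epsilon' r_{\vw}'+\calO_N(\epsilon'').
\]
So the tour ends in a fixed compact subset of $\calG$. During the tour, each main dealer's bids stay within $\calO(\epsilon)$ of $\nu\one$. Each relay dealer's bids stay within $\calO_N(\epsilon')$ of either $\frac1N((\vo-\va)^++\nu\one)$ or $\frac1N((\va-\vo)^++\nu\one)$. Thus every bid of every dealer stays above $\nu/(2N)$. The prices pass through $\vz$ in every sweep.

\paragraph{From ideal moves to the bidding rule}
Suppose that an ideal move at $\va$ leaves the dealer with bids $\hat\vb\ge\frac{\nu}{4N}\one$. Put $\vl=\log\va-\frac1{\sigma-1}\log\hat\vb$, which lies in $Q$ for large $\sigma$. At prices $\exp\vl$ her optimal spending is exactly $\hat\vb$. Therefore $\|Z(\vl)\|=\calO_N(1/\sigma)$. By Lemma~\ref{lem:settle}, the true move gives prices, and hence courier bids, within $\calO_N(1/\sigma)$ of the ideal ones. The dealer's bids are the prices minus all other bids, so the same holds for them.

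Ideal moves are affine maps and a tour has a fixed number of moves. By induction, a true tour from $\overline\calG$ stays within $\calO_N(1/\sigma)$ of the ideal one. For large $\sigma$, it passes through the open set $\{p_{k+1}>1-\eta\}$ and ends in $\calG$. By Lemma~\ref{lem:track}, every sound rule can be made to do the same by a finite schedule that activates all dealers and couriers. Append one activation of each single-good buyer, which changes no bid. Concatenating such schedules forever proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pr}]
By Lemma~\ref{lem:class}, $u$ is not Shmyrev. Every $u$-market has an equilibrium by Brouwer's theorem. Apply Lemma~\ref{lem:random} with one uniformly random buyer per round, and then Observation~\ref{obs:bids}. They show that PR is sound for $u$, with sequential schedules as witnesses. So for each profile in $\overline\calG$, the finite schedule built above can be taken to be sequential. PR is continuous, so the same schedule works for all nearby profiles. By compactness, finitely many schedules suffice for all of $\overline\calG$. Each activates every buyer, so the epochs have bounded length.
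\end{proof}

\subsection{Proof of Lemma~\ref{lem:stations}}\label{sec:stations}

After a change of units, assume that $J(\mathbf 0)$ is not a symmetric negative semidefinite matrix. Put $\theta=\eta/2$ and fix $R>\log(1/\theta)$. For $\vlam\in\RR^k$ we use the convention $\lambda_0=0$, and we let
\[
K=\Big\{\vlam\in\RR^k:\ \min_{t\in\RR}\sum_{j=0}^k(\lambda_j-t)^2\le R^2/2\Big\}.
\]
This is a Euclidean ball in $\RR^{k+1}$ modulo $\one$. For distinct $j,l\in\{0,\dots,k\}$, the maximum of $\lambda_j-\lambda_l$ on $K$ is $R$, and it is attained at a single point $\vlam^{jl}$. At that point, $\lambda_j-\lambda_h=\lambda_h-\lambda_l=R/2$ for every third index $h$.

We will prove (i) by duality. A linear functional that is nonnegative on all transfers leads to a map $\vg$ from a subset of $K$ to $\RR^k$, with the convention $g_0=0$, that satisfies
\begin{align}
&\lambda_j-\lambda_l>\lambda_j'-\lambda_l'\ \Longrightarrow\ g_j(\vlam)-g_l(\vlam)\ge g_j(\vlam')-g_l(\vlam')&&\text{for all }0\le j,l\le k,\label{eq:H}\\
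&\sum_{t=1}^L\vg(\vlam^t)^\top\big(\vs(\vlam^{t-1})-\vs(\vlam^t)\big)\ge0&&\text{whenever }\vlam^0=\vlam^L.\label{eq:E}
\end{align}

\begin{lemma}\label{lem:rigid}
There is a finite set $\Lambda\subset K$, containing all the points $\vlam^{jl}$, on which only constant maps satisfy \eqref{eq:H} and \eqref{eq:E}. This remains true if the vectors $\vs(\vlam)$, $\vlam\in\Lambda$, are perturbed by sufficiently little.
\end{lemma}
\begin{proof}
By \eqref{eq:H}, $g_j$ is smallest at $\vlam^{0j}$ and largest at $\vlam^{j0}$. Both conditions are preserved by adding a constant vector to $\vg$ and by positive scaling. So a non-constant solution can be normalized to have $g_j(\vlam^{0j})=0$ for all $j\ge1$ and $\sum_{j\ge1}g_j(\vlam^{j0})=1$. It then takes its values in $[0,1]^k$. The second claim follows from the first by taking a limit of normalized solutions.

Suppose that the first claim fails. By Tychonoff's theorem there is a normalized solution $\vg$ on all of $K$. We show that \eqref{eq:H} forces
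\begin{equation}\label{eq:affine}
\vg(\vlam)=\kappa\vlam+\text{constant}\qquad\text{for some }\kappa\ge0 .
\end{equation}
Each $g_j$ is measurable, because it agrees with a monotone function of $\lambda_j$ outside countably many hyperplanes. Convolve $\vg$ with a smooth probability density of small support. The result $\tilde\vg$ is smooth and satisfies \eqref{eq:H} on a slightly smaller ball. So $\nabla(\tilde g_j-\tilde g_l)$ is everywhere a nonnegative multiple of $\nabla(\lambda_j-\lambda_l)$.

The pairs with $l=0$ show that the Jacobian of $\tilde\vg$ is diagonal. The other pairs show that its diagonal entries have a common value $\kappa(\vlam)\ge0$. For $l\ne j$ we get $\partial_l\kappa=\partial_j\partial_l\tilde g_j=0$, and since $k\ge2$, $\kappa$ is constant. Letting the support shrink proves \eqref{eq:affine} almost everywhere.

At any point with $|\lambda_j-\lambda_l|<R$, condition \eqref{eq:H} squeezes $g_j-g_l$ from both sides to the value given by \eqref{eq:affine}. At $\vlam^{jl}$, write $g_j-g_l=(g_j-g_h)+(g_h-g_l)$ for a third index $h$. Hence \eqref{eq:affine} holds everywhere, and the normalization gives $\kappa>0$.

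Now \eqref{eq:E} becomes $\sum_t\vs(\vlam^{t-1})^\top(\vlam^t-\vlam^{t-1})\ge0$ for all closed sequences in $K$. This says that $-\vs$ is cyclically monotone. A cyclically monotone map is contained in the subdifferential of a convex function \citep[Theorem~24.8]{Rock70}. Since $\vs$ is $C^1$, it is the gradient of a concave function on the interior of $K$. This contradicts our assumption on $J(\mathbf 0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stations}]
Take $\Lambda$ from Lemma~\ref{lem:rigid}, and fix $0<\gamma<R$ with $|\Lambda|(1-\exp(-\gamma))<1$. Let $\delta>0$ be small. For $\vlam\in\RR^k$, let $\va(\vlam)$ be the station with
\[
a_{k+1}=\theta,\qquad a_j=\delta\exp(\lambda_j)\,a_0\quad(1\le j\le k).
\]
As $\delta\to0$ we have $a_0(\vlam)\to1-\theta$. Let $\vo=\va((\gamma-R)\one)$. Let $\vz$ be the station with $z_0=\theta$ and $z_j=\delta(1-\theta)$ for $1\le j\le k$. Set
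\[
\calP=\va(\Lambda)\cup\{\vo,\vz\},\qquad \vl^0=-\log(\delta(1-\theta))\,\one .
\]
The shares of the $u$-courier at $\va(\vlam)$ then tend to $\vs(\vlam)$. The tree $\calT$ has the edges $\{j,0\}$ for $1\le j\le k$ and the edge $\{1,k+1\}$. All limits below are as $\delta\to0$.

Property (iv) holds because $o_0$ and $z_{k+1}$ both tend to $1-\theta$.

For (ii), the sum is zero for good $k+1$. For good $0$ it tends to $1-2\theta$, while $o_0\to1-\theta$. For $1\le j\le k$, we have $\lambda_j\ge-R$ on $\Lambda$ and $z_j>o_j$. So the limit of the sum divided by $o_j$ is at most $|\Lambda|(1-\exp(-\gamma))<1$.

For (iii) we show more: on each edge of $\calT$, the ratios at both $\vo$ and $\vz$ lie strictly between the extreme ratios on $\va(\Lambda)$. The quantity $\log(a_j/(\delta a_0))$ has extremes $\pm R$ on $\va(\Lambda)$. It equals $\gamma-R$ at $\vo$ and $\log((1-\theta)/\theta)$ at $\vz$. The quantity $\log\big(\theta a_1/(\delta(1-\theta)a_{k+1})\big)$ has extremes tending to $\pm R$ on $\va(\Lambda)$. It tends to $\gamma-R$ at $\vo$ and to $\log(\theta/(1-\theta))$ at $\vz$. All four values lie in $(-R,R)$.

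Suppose that (i) fails. A convex cone that is not all of $V$ lies in a closed half-space. So there is a non-constant map $\vg:\calP\to\RR^{k+2}$, normalized by $g_0=0$, with $\sum_{\va}\vg(\va)^\top\vtau_{\va}\ge0$ for every transfer. The same inequality holds for closed sequences that avoid $\vo$, since a route can repeat such a sequence arbitrarily often. Shuttling the pair courier on $\{j,l\}$ between two stations gives
\begin{equation}\label{eq:pair}
a_j/a_l>a_j'/a_l'\ \Longrightarrow\ g_j(\va)-g_l(\va)\ge g_j(\va')-g_l(\va').
\end{equation}
On $\va(\Lambda)$ this includes \eqref{eq:H}, and the $u$-courier gives \eqref{eq:E} with slightly perturbed shares. By Lemma~\ref{lem:rigid}, $g_1,\dots,g_k$ are constant on $\va(\Lambda)$.

Two distinct stations in $\va(\Lambda)$ have the same price for good $k+1$ and the same total price for the other goods. So one of the other goods is cheaper at the first station and another is cheaper at the second. Pairing each of these with good $k+1$ in \eqref{eq:pair} shows that $g_{k+1}$ is also constant on $\va(\Lambda)$. Finally, \eqref{eq:pair} and the strengthened form of (iii) show that, on each edge of $\calT$, $g_j-g_l$ takes the same value at $\vo$ and $\vz$ as on $\va(\Lambda)$. Thus $\vg$ is constant, a contradiction.
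\end{proof}

\subsection{Proof of Theorem~\ref{thm:periodic}}

The goods are now $0,\dots,k$, so $m=k+1$. We build a market whose equilibrium $\vb^*$ has all prices equal to $1/m$, and show that $\vb^*$ is unstable. Derivatives are taken at $\vb^*$ unless stated otherwise.

\paragraph{The market}
Since $u$ is not homothetic, $J$ is non-symmetric at some point. Choose the units of the $u$-courier so that uniform prices correspond to this point, and pad $J$ with a zero row and column for good $0$. Then $J$ maps $H$ into $H$. Its restriction to $H$ is non-symmetric, because deleting coordinate $0$ maps $H$ onto $\RR^k$.

At uniform prices, the spending of a pair courier with budget $4w_{jl}$ has Jacobian $-w_{jl}M_{jl}$, where $M_{jl}=(\one_j-\one_l)(\one_j-\one_l)^\top$. The $M_{jl}$ form a basis of the symmetric operators on $H$, and their sum is $mI$ on $H$. So there are positive weights for which $J-\sum w_{jl}M_{jl}$ acts on $H$ as a nonzero skew-symmetric operator minus a multiple of $I$.

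Let $\calE$ consist of the $u$-courier with budget $\epsilon$ and the pair couriers with budgets $4\epsilon w_{jl}$. The Jacobian $B:H\to H$ of their total spending has a non-real eigenvalue $\mu$. Add $N$ dealers with utility $\sum_jx_j^\rho$ and budget $1/(2N)$. Each dealer's spending has Jacobian $-cI$ on $H$, where $c=(\sigma-1)/(2Nm)$. Add single-good buyers to make the uniform prices an equilibrium. We choose $\epsilon$ small, then $N$ large, then $\sigma$ large. Lemma~\ref{lem:settle} applies with $\nu=1/(4m)$.

\paragraph{An unstable lap}
A \emph{lap} settles dealer $1$ together with $\calE$, then dealer $2$ together with $\calE$, and so on up to dealer $N$. Repeat laps, and let $\vpi_t\in H$ be the first-order deviation of the log prices after the $t$-th move. Each dealer's bids reflect the prices at her latest move, so
\[
\frac1m\vpi_t=B\vpi_t-c\,(\vpi_t+\vpi_{t-1}+\dots+\vpi_{t-N+1}).
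\]
If $B\vv=\mu\vv$, then $\vpi_t=\omega^{-t}\vv$ is a solution whenever $1+\omega+\dots+\omega^{N-1}=(\mu-1/m)/c$. Let $\zeta\ne1$ be an $N$-th root of unity. It is a simple zero of the left-hand side, so as $c\to\infty$ there is a solution
\[
\omega=\zeta\Big(1+\frac{(\mu-1/m)(\zeta-1)}{cN}+\calO_N(c^{-2})\Big).
\]
Take $\zeta=\exp(\pm2\pi\mathrm i/N)$. The real part of $(\mu-1/m)(\zeta-1)$ is $\mp2\pi\,\mathrm{Im}(\mu)/N+\calO(N^{-2})$, which is negative for large $N$ and a suitable sign. For large $c$ we then have $|\omega|<1$. So the derivative of a lap has the eigenvalue $\omega^{-N}$, of modulus greater than $1$.

\paragraph{Replacing moves by PR updates}
We claim that the derivative of each move is a limit of products of the matrices $DF_i$, where $F_i$ is the PR update of buyer $i$ alone.

First consider one buyer. Let $\hat J=\diag(\vs)^{-1}J$ be computed from her own utility. Her new bids satisfy $d\log\vb_i'=\hat J\,d\log\vq_i$, and $d\log\vx_i=(\hat J-I)\,d\log\vq_i$. When only her own bids vary, $d\log\vx_i=\diag(\one-\vx_i)\,d\log\vb_i$. So her own block of $DF_i$, in logarithmic coordinates, is
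\begin{equation}\label{eq:block}
\hat J(\hat J-I)^{-1}\diag(\one-\vx_i).
\end{equation}
The matrix $J\,\diag(\vs)^{-1}$ is similar to $\hat J$, has nonnegative off-diagonal entries, and has zero column sums. By Gershgorin's theorem its eigenvalues have nonpositive real parts. Hence $\hat J(\hat J-I)^{-1}$ has spectral radius less than $1$. The same is true of \eqref{eq:block}: a dealer has $\vx_i=\one/(2N)$, and a member of $\calE$ has $\vx_i=\calO(\epsilon)$ with $\hat J$ independent of $\epsilon$. Since $F_i\circ\Pi_{\{i\}}=\Pi_{\{i\}}$, the powers of $DF_i$ converge to $D\Pi_{\{i\}}$.

Next let $G$ consist of a dealer and $\calE$. In the linearized system, settle its members one at a time, dealer first, and measure their errors from the outcome of $D\Pi_G$. Settling the dealer makes her error $-\frac{cm}{1+cm}$ times the sum of the other errors. Settling a member of $\calE$ makes her error $\calO(\epsilon)$ times the sum of the other errors. So each pass multiplies the total error of $\calE$ by $\calO(\epsilon)$, uniformly in $N$ and $\sigma$, and repeated passes converge to $D\Pi_G$. This proves the claim.

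The spectral radius is continuous. Hence there is a finite sequence of single-buyer updates whose composition $F$ has an unstable fixed point at $\vb^*$, meaning that $DF(\vb^*)$ has spectral radius greater than $1$. After appending the single-good buyers, this sequence includes everyone. Our schedule repeats it.

\paragraph{Almost every start}
Each $F_i$ has a nonsingular derivative at every profile. Indeed, a nonzero change $d\log\vb_i$ that respects the budget has entries of both signs. So does $d\log\vx_i$, because $\vx_i<\one$. If $d\log\vb_i'=0$, then $d\log\vq_i=-d\log\vx_i$ lies in the kernel of her matrix $J$. But all buyers are strictly GS, so by the Perron--Frobenius theorem this kernel is spanned by a positive vector. This is a contradiction.

For a $C^1$ map with everywhere nonsingular derivative, the set of points whose iterates converge to an unstable fixed point has measure zero \citep[Theorem~2]{LPP19}. So for almost every initial profile the bids do not converge to $\vb^*$. By Observation~\ref{obs:bids}, the prices do not converge to $\vp^*$ either.\qed

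\section{Conclusion}

Among families of regular utilities that contain the substitute CES utilities, there is one largest family on which bidding converges under every fair schedule. It consists of the utilities whose budget shares are the gradient of a concave function of log prices, and PR converges on all of it. For regular GS utilities with normal goods, synchronous and random schedules tolerate non-homothetic buyers, while arbitrary fair schedules tolerate none.

Our counterexamples use CES buyers whose elasticity is chosen after the offending utility. It remains open how much non-homotheticity can be tolerated when all elasticities are bounded, or when each buyer updates only a few times per epoch. The constant in our proof of Theorem~\ref{thm:converge} can grow exponentially with the number of buyers, and it would be useful to know whether a polynomial bound holds.

\end{document}
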